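# How many observations does the Tukey depth need to imitate a quasiconcave depth function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocher and Schollmeyer showed that the generalised Tukey depth is weakly free on finite formal contexts: with a suitable probability measure, it reproduces any quasiconcave depth function up to an isotone transformation. On $n$ objects their construction uses up to $2^n-1$ observations. We determine how far this can be improved. For finite contexts we compute the worst-case sample size exactly. It is of order $3^{n/3}$, and this order is already attained by the classical Tukey depth on $n$ points in the plane. We then take as object set a convex body in $\mathbb R^d$, with $d\ge2$ fixed. Here exact imitation can fail, but all contours can be reproduced up to Hausdorff distance $\varepsilon$. The logarithm of the worst-case sample size has exact order $\varepsilon^{-(d+1)/2}$. Boundedness of the object set is essential: if the contours lie in the unit ball and the observations may lie anywhere in $\mathbb R^d$, a number of observations polynomial in $1/\varepsilon$ suffices.

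## 1. Introduction

A *depth function* orders a sample space from its centre outwards. The best known example is the *Tukey depth* [5, 16], whose upper level sets, or *contours*, are nested convex sets that serve as multivariate quantile regions. Much is known about the information they carry. They determine an empirical measure [15], which can be reconstructed from them [9], but they do not determine a general measure [11]. See [12] for a survey. The possible numbers of data points at each depth are described in [1].

Blocher and Schollmeyer [2] study a generalised Tukey depth for data represented by *formal concept analysis*, and they ask which orders a depth function is able to express. They call it *weakly free* with respect to quasiconcavity if it is quasiconcave and a suitable choice of the measure lets it imitate every other quasiconcave depth function. Their Theorem 9 states that the generalised Tukey depth has this property when the object set is finite. Freeness of a different depth function is studied in [3].

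The proof of that theorem gives each object more weight than all objects of lower depth together. On $n$ objects this amounts to as many as $2^n-1$ observations. It leaves open whether such growth is necessary, and what remains true for infinite object sets. We know of no earlier lower bound. In this article we prove the following.

- For contexts with $n$ objects, the worst-case sample size is given by an explicit formula of order $3^{n/3}$ (Theorem 1). For $n\ge5$, planar point sets attain it exactly if $n\not\equiv1\pmod 3$, and up to a factor $45/46$ otherwise (Theorem 2).
- If the object set is a convex body in $\mathbb R^d$, $d\ge2$, weak freeness holds approximately. The worst-case sample size for accuracy $\varepsilon$ is $\exp\big(\Theta(\varepsilon^{-(d+1)/2})\big)$ as $\varepsilon\to0$, with constants depending on the body (Theorem 6).
- For contours in the unit ball and unrestricted observations in $\mathbb R^d$, a sample of size $\varepsilon^{-C(d)}$ suffices (Theorem 7).

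Section 2 illustrates the mechanism behind the lower bounds, and Section 3 contains the definitions. Finite contexts are treated in Section 4 and spatial data in Section 5. Section 6 lists some open questions.

## 2. Motivation

In this section depth is measured in counts. The depth of a point is the smallest number of observations in a halfspace that contains it.

**Example 1.** Take five points on the parabola $y=x^2$ with $y\le16$, the point $z=(0,24)$, and the two points $(\pm5,25)$. We want a sample from these eight points whose depth ranks them by height, with ties broken from left to right.

A point of the parabola can be cut off from all other points, so its depth is at most its multiplicity. The lowest five points therefore need at least $0+1+2+3+4=10$ observations. A halfplane that contains $z$ but neither of the top points contains all five of them. Hence $z$ has depth at least $10$, and the top points need multiplicities of at least $11$ and $12$. Three additional points have raised the sample size from $10$ to $33$. By repeating this step we obtain $50$ points whose ranking by height needs $165\,012\,429$ observations, see Theorem 2.

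**Example 2.** Consider contours that arise from a ball by shaving off, one at a time, caps whose height is a large multiple of $\varepsilon$. Before a cap is removed, it contains many disjoint smaller caps, and each of these should carry at least the current depth. After its removal, its mass is at most a constant times the new depth. One therefore expects the depth to double at each step, and there is room for about $\varepsilon^{-(d+1)/2}$ steps.

This is only a heuristic, because halfspaces extend beyond the current contour and may share mass there. Controlling this shared mass is the main task of Section 5.2.

## 3. Formal concept analysis and imitation of depth functions

A *formal context* $\mathbb K=(G,M,I)$ consists of a set $G$ of objects, a set $M$ of attributes and a relation $I\subseteq G\times M$, see [7]. Let $\Phi(m)$ be the set of objects that have attribute $m$. The *extents* are the intersections of sets $\Phi(m)$, including the empty intersection $G$.

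Let $\mathcal U$ consist of $G$ and the non-empty sets $G\setminus\Phi(m)$. The *generalised Tukey depth* [2, Definition 6] can be written as
$$T(g;P)=\inf\{P(U)\mid g\in U\in\mathcal U\}.$$
We use the same formula for finite measures. A *sample* is a non-empty finite multiset of objects, and its *size* is counted with multiplicity. We identify a sample with its empirical measure or, up to scaling, with its multiplicity function $w$.

The *contours* of a function $E:G\to\mathbb R_{\ge0}$ are the sets $\{E\ge a\}$ with $a\in E(G)$. The function is *quasiconcave* if all its contours are extents [2, Property (P7i)].

**Definition 1.** A measure $P$ *imitates* $E$ if $E=f\circ T(\cdot\,;P)$ for an isotone function $f$. For $n\ge2$, let $N(n)$ be the least integer such that, on every context with $n$ objects, every quasiconcave function is imitated by a sample of size at most $N(n)$.

On a finite context, imitation means that $E(g)<E(g')$ implies $T(g;P)<T(g';P)$.

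**Remark 1.** Property (P12) of [2] is formally stated up to an isomorphism that may relabel the objects. We use equality, as do the remark explaining that property and the proof of [2, Theorem 9]. That proof gives $N(n)\le2^n-1$.

For $G\subseteq\mathbb R^d$ we always take the closed halfspaces as attributes. Then $T(x;P)$ is the classical Tukey depth, that is, the infimum of $P(H)$ over the closed halfspaces $H\ni x$.

## 4. Finite formal contexts

**Theorem 1.** *We have $N(n)=\binom n2$ for $2\le n\le7$. For every integer $k\ge0$,*
$$N(3k+5)=\frac{23\cdot3^k-3}{2},\qquad N(3k+6)=\frac{33\cdot3^k-3}{2},\qquad N(3k+7)=23\cdot3^k-2 .$$

*Proof.* For $b\ge1$ put $F_b(x)=bx+(b-1)(b-2)/2$. Then
$$s'=s+\sum_{i=1}^{b-1}(s+i)\quad\Longleftrightarrow\quad s'+1=F_b(s+1).\tag{1}$$
Let $X(n)$ be the maximum of $F_{b_r}\circ\dots\circ F_{b_1}(1)$ over all sequences of positive integers with $b_1+\dots+b_r=n$. We show that $N(n)=X(n)-1$ and then evaluate $X(n)$. For both bounds we list the objects and cut the list into consecutive *blocks*. The first object of a block is its *leader*, and the others are its *followers*.

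*Upper bound.* A constant function is imitated by one observation. Let $E$ be quasiconcave and non-constant, and let the *layers* $G_1,\dots,G_L$ be its level sets in increasing order of $E$. The *rank* of $U\in\mathcal U$ is the largest $\ell$ with $U\cap G_\ell\ne\emptyset$.

Every $g\in G_\ell$ lies in a set of rank $\ell$. For $\ell=L$ take $U=G$. For $\ell<L$, the extent $G_{\ell+1}\cup\dots\cup G_L$ omits $g$. It is therefore contained in some $\Phi(m)$ that omits $g$, and we take $U=G\setminus\Phi(m)$.

Put $\theta_1=0$. For $\ell=1,\dots,L$ in turn, choose non-negative integer multiplicities $w$ on $G_\ell$ with the smallest sum such that $w(U)\ge\theta_\ell$ for all $U$ of rank $\ell$. This is possible because each such $U$ meets $G_\ell$. Then set
$$\theta_{\ell+1}=1+\max_{g\in G_\ell}\ \min\{w(U)\mid g\in U,\ U\text{ has rank }\ell\}>\theta_\ell .$$
A set containing $g\in G_\ell$ has rank at least $\ell$. Hence $\theta_\ell\le T(g;w)<\theta_{\ell+1}$, and $w$ imitates $E$.

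If $g\in G_\ell$ and $w(g)>0$, then by minimality $g$ lies in a set $U$ of rank $\ell$ with $w(U)=\theta_\ell$. This gives the first two of the following facts, and the third follows from the definition of $\theta_{\ell+1}$.

1. $w(g)\le\theta_\ell$ for all $g\in G_\ell$.
2. If $w$ is positive on all of $G_\ell$, then $\theta_{\ell+1}=\theta_\ell+1$.
3. $\theta_{\ell+1}\le1+w(G_1\cup\dots\cup G_\ell)$.

List the objects layer by layer. Within each layer, put those of positive multiplicity first. Start a block at every object of multiplicity zero. Since $w=0$ on $G_1$, the first object starts a block.

Consider the $i$-th follower $g\in G_\ell$ of a leader in $G_{\ell_0}$, and let $s$ be the total multiplicity of the earlier blocks. The leader is the last object of its layer, so $\ell_0<\ell$ and $s=w(G_1\cup\dots\cup G_{\ell_0})$. There are at most $i-1$ layers strictly between $G_{\ell_0}$ and $G_\ell$, and $w$ is positive on them. The three facts give
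$$w(g)\le\theta_\ell\le\theta_{\ell_0+1}+i-1\le s+i .$$
By (1) and induction over the blocks, $w(G)\le X(n)-1$.

*Lower bound.* Suppose that $E$ is injective and that the objects, listed in increasing order of $E$, are cut into blocks of sizes $b_1,\dots,b_r$ with two properties.

- **(A)** For every follower $g$ we have $\{g\}\in\mathcal U$.
- **(B)** Every $U\in\mathcal U$ that contains a leader contains all earlier followers or some later follower.

Let the sample $w$ imitate $E$, so that $T(\cdot\,;w)$ increases by at least $1$ from each object to the next. Let $z$ be a leader and $s$ the total multiplicity of the earlier followers. Choose $U\ni z$ with $w(U)=T(z;w)$. If $U$ contained a later follower $g$, then (A) would give $T(z;w)\ge w(g)\ge T(g;w)$, which is false. So (B) gives $T(z;w)\ge s$. By (A), the $i$-th follower of $z$ has multiplicity at least $s+i$. Now (1) yields
$$w(G)\ge F_{b_r}\circ\dots\circ F_{b_1}(1)-1.\tag{2}$$

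Every sequence of block sizes occurs. Take $G=\{1,\dots,n\}$ and $E(g)=g$, with one attribute $m_g$ for each object. Let $\Phi(m_g)=G\setminus\{g\}$ for a follower and $\Phi(m_g)=\{g+1,\dots,n\}$ for a leader. Then (A) and (B) hold. Moreover $\{j+1,\dots,n\}=\bigcap_{g\le j}\Phi(m_g)$, so $E$ is quasiconcave. Thus $N(n)=X(n)-1$.

*Evaluation.* We have $X(0)=1$ and $X(n)=\max_{1\le b\le n}F_b(X(n-b))$. This gives
$$X(1),\dots,X(8)=1,\ 2,\ 4,\ 7,\ 11,\ 16,\ 22,\ 34 .$$
Let $n\ge9$. Since $F_{b+1}(x)>F_b(x)$ for $x\ge1$, we have $X(n)>X(n-1)$, so $b=1$ is not optimal. For $b\ge5$ and $x=X(n-b)$,
$$F_3(F_{b-3}(x))-F_b(x)=(2b-9)x+b^2-12b+30\ge0 .$$
Indeed, $x\ge7$ if $b=5$, and $x\ge4$ if $b=6$, while for $b\ge7$ the expression is at least $(b-3)(b-7)$. Therefore
$$X(n)=\max\{2X(n-2),\ 3X(n-3)+1,\ 4X(n-4)+3\}.$$
The claimed formulas hold for $5\le n\le8$. Inductively, with $q=3^k$ and $k\ge0$, the three candidates are as follows.

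| $n$ | $2X(n-2)$ | $3X(n-3)+1$ | $4X(n-4)+3$ | maximum |
|---|---|---|---|---|
| $3k+9$ | $46q-2$ | $(99q-1)/2$ | $46q+1$ | $(99q-1)/2$ |
| $3k+10$ | $69q-1$ | $69q-2$ | $66q+1$ | $69q-1$ |
| $3k+11$ | $99q-1$ | $(207q-1)/2$ | $92q-1$ | $(207q-1)/2$ |

Subtracting $1$ from the last column gives the claimed values. ∎

The base $3^{1/3}$ comes from maximising a product of integers with given sum, as in the theorem of Moon and Moser [10]. Next we show that the worst case does not depend on an unusual choice of attributes.

**Theorem 2.** *For every $n\ge5$ there are a set $G\subset\mathbb Z^2$ of $n$ points and a linear function $E$ such that every sample from $G$ imitating $E$ has size at least $N(n)$ if $n\not\equiv1\pmod3$, and at least $\frac{45}{46}N(n)$ otherwise.*

*Proof.* Write $n=b+3k$ with $b\in\{5,6,7\}$. Put $p_i^\pm=(\pm i,i^2)$ and $z_i=(0,i^2-1)$. The first block consists of any $b$ of the points $p_1^\pm,\dots,p_4^\pm$. The other blocks are $(z_i,p_i^-,p_i^+)$ for $i=5,\dots,k+4$. For small $\kappa>0$, the quasiconcave function $E(x,y)=y+\kappa x$ is injective and orders the points in this way.

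Every follower lies on the parabola $y=x^2$, and all other objects lie strictly above the tangent there. This gives (A).

For $j<i$, the point $z_i$ lies in the triangle with vertices $p_j^\pm,p_i^-,p_i^+$. Indeed, $z_i=\lambda p_j^\pm+(1-\lambda)(x,i^2)$ with $\lambda=1/(i^2-j^2)\le1/3$ and $|x|=\lambda j/(1-\lambda)\le i$. So a halfplane that contains $z_i$ but neither $p_i^-$ nor $p_i^+$ contains every $p_j^\pm$ with $j<i$. This gives (B).

Since $F_3(x)+\frac12=3(x+\frac12)$, the bound (2) equals $\big((2F_b(1)+1)3^k-3\big)/2$. Here $2F_b(1)+1$ is $23$, $33$ or $45$ for $b=5,6,7$. Comparison with Theorem 1 finishes the proof. ∎

**Remark 2.** The proof of (2) uses only that consecutive depth values differ by at least $1$, so it applies to real weights. Hence, in the extremal examples, every imitating probability measure gives two objects depth values that differ by at most $1/N(n)$.

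**Remark 3.** The exponential growth is specific to the depth function used. Consider the largest $t\in[0,1]$ for which $g$ lies in the smallest extent containing $\{g'\mid P(\{g'\})\ge t\}$. This is a quasiconcave hull, a device also used in [3]. With multiplicity $\ell-1$ on the layer $G_\ell$, it imitates any non-constant quasiconcave $E$ using at most $\binom n2$ observations.

## 5. Spatial data

From now on $d\ge2$. A *convex body* is a compact convex set with non-empty interior. If $G$ is a convex body, its extents are its compact convex subsets.

We write $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $h_K$ for the support function of $K$. For a unit vector $u$ let $H(u,p)=\{x\mid x\cdot u\ge p\}$. For $\alpha>0$ let $D_\alpha(P)=\{x\in\mathbb R^d\mid T(x;P)\ge\alpha\}$. This region is compact and convex, and it lies in $G$ if $P$ is concentrated on $G$.

**Definition 2.** A measure $P$ *$\varepsilon$-imitates* a family of non-empty compact convex sets if every member is within Hausdorff distance $\varepsilon$ of a non-empty region $D_\alpha(P)$ with $\alpha>0$. It $\varepsilon$-imitates a quasiconcave function on a convex body $G$ if it $\varepsilon$-imitates the family of contours other than $G$. Let $N_G(\varepsilon)$ be the least integer such that every quasiconcave function on $G$ is $\varepsilon$-imitated by a sample from $G$ of size at most $N_G(\varepsilon)$.

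### 5.1. Upper bound on a convex body

A single convex body can be approximated by a polytope with $O(\varepsilon^{-(d-1)/2})$ vertices or facets [4, 6]. We need a version for nested families and, like those papers, we pass to an outer body. The doubling multiplicities are those of [2, Theorem 9].

**Theorem 3.** *Let $G$ be a convex body, $0<\varepsilon\le1$, and $\mathcal C$ a nested family of non-empty compact convex subsets of $G$. There are $x_1,\dots,x_n\in G$ with $n\le C_G\,\varepsilon^{-(d+1)/2}$ such that every member of $\mathcal C$ is within Hausdorff distance $\varepsilon$ of some $Q_j=\operatorname{conv}\{x_1,\dots,x_j\}$. A sample from $G$ of size $2^n-1$ has all the $Q_j$ as depth regions.*

*Proof.* By Blaschke's selection theorem, $\mathcal C$ has a finite $\varepsilon/2$-dense subfamily $C_1\subseteq\dots\subseteq C_k$. Start with any $x_1\in C_1$. For $i=1,\dots,k$ in turn, as long as $C_i$ has a point at distance more than $\varepsilon/2$ from the current hull $Q_j$, add it as $x_{j+1}$. When this stops for $i$, the current hull lies in $C_i$ and is within $\varepsilon/2$ of it.

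At each addition there is a unit vector $u$ with $x_{j+1}\cdot u>h_{Q_j}(u)+\varepsilon/2$. So the ball $x_{j+1}+B_1$ has a cap of height $\varepsilon/2$ outside $Q_j+B_1$. Hence the volume of $Q_j+B_1$ grows by at least $c_d\,\varepsilon^{(d+1)/2}$. It never exceeds the volume of $G+B_1$, which bounds $n$.

Give $x_j$ multiplicity $2^{n-j}$. A halfspace meeting $Q_j$ contains some $x_i$ with $i\le j$, and thus at least $2^{n-j}$ observations. A point outside $Q_j$ lies in a closed halfspace that misses $Q_j$, and this contains at most $2^{n-j}-1$ observations. So $Q_j$ is a depth region. ∎

### 5.2. Lower bound on a convex body

Fix $\varepsilon>0$ and a probability measure $P$. For a convex body $K$ put
$$a(K)=\inf_{|u|=1}P\big(H(u,h_K(u)-\varepsilon)\big).$$
Then $a(K)\le a(K')$ whenever $K'\subseteq K$. If $K$ is close to a depth region, this number controls the mass of halfspaces from both sides.

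We use the centrepoint theorem [13]: for every finite Borel measure on $\mathbb R^d$ there is a point such that each closed halfspace containing it carries at least a fraction $1/(d+1)$ of the total mass.

**Theorem 4.** *Let $P$ be concentrated on $B_R$, and let $K$ be within Hausdorff distance $\varepsilon$ of $D_\alpha(P)$, where $\alpha>0$. Put $\delta=2\varepsilon+4R\sqrt\varepsilon$. For every unit vector $u$ the following hold.*

1. *If $p\le h_K(u)-\varepsilon$, then $P(H(u,p))\ge a(K)\ge\alpha$.*
2. *If $p>h_K(u)+\varepsilon$, then $P(H(u,p))\le(d+1)\,a(K)$.*
3. *If $B_\rho\subseteq K$ and $h_K(u)=\rho\ge1/2$, then $P(H(u,\rho+\delta))\le a(K)$.*

*Proof.* 1. Every halfspace in the definition of $a(K)$ meets $D_\alpha(P)$, so $a(K)\ge\alpha$. The other inequality holds by definition.

2. Let $H=H(u,p)$ have positive mass. A centrepoint $z$ of the restriction of $P$ to $H$ lies in $H$ and satisfies $T(z;P)\ge P(H)/(d+1)$. Since $H$ misses $D_\alpha(P)$, we have $T(z;P)<\alpha\le a(K)$.

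3. The point $z=(\rho+2\varepsilon)u$ is not in $D_\alpha(P)$. So it lies in a halfspace $H(u',p)$ of mass less than $\alpha$. Part 1 gives
$$\rho-\varepsilon\le h_K(u')-\varepsilon<p\le(\rho+2\varepsilon)\,u\cdot u' .$$
Hence $1-u\cdot u'<6\varepsilon$ and $|u-u'|<4\sqrt\varepsilon$. Every $x\in B_R\cap H(u,\rho+\delta)$ then satisfies $x\cdot u'\ge\rho+2\varepsilon\ge p$, so it lies in $H(u',p)$. ∎

We now make Example 2 precise. Caps are removed in rounds that alternate between two separate parts of the sphere. The growth produced in one part makes the mass left behind in the other part negligible. One further contour starts this process.

**Theorem 5.** *Let $d\ge2$ and $R\ge1$. There are $c=c(d)>0$ and $\varepsilon_0=\varepsilon_0(d,R)>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ there is a finite nested family of convex bodies in $B_1$ such that every probability measure $P$ on $B_R$ which $\varepsilon$-imitates it satisfies*
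$$0<\inf_{|u|=1}P\big(H(u,1-\varepsilon)\big)\le\exp\big(-c\,\varepsilon^{-(d+1)/2}\big).$$
*In particular, every $\varepsilon$-imitating sample from $B_R$ has size at least $\exp(c\,\varepsilon^{-(d+1)/2})$.*

*Proof.* Throughout, $\varepsilon$ is small in terms of $d$ and $R$. Put $t=3(d+1)$ and $r=6t\sqrt\varepsilon$. We may assume that $r\le1/100$ and $\delta\le1/16$.

*The family.* Fix orthonormal vectors $e,e'$ and set
$$e_\pm=\tfrac{\sqrt3}{2}e\pm\tfrac12e',\qquad\Gamma=\{e\cos\vartheta+e'\sin\vartheta\mid|\vartheta|\le1/100\}.$$
Choose sets $V_+$ and $V_-$ of $q\ge c_d\,r^{1-d}$ unit vectors each, within distance $1/100$ of $e_+$ and $e_-$ respectively, and with mutual distances at least $5r$. For each $v\in V_\pm$ choose unit vectors $v_1,\dots,v_t$ with
$$|v_i-v|\le r,\qquad|v_i-v_l|\ge6\sqrt\varepsilon\quad(i\ne l).$$
Points with angular spacing $12\sqrt\varepsilon$ on a great circle, centred at $v$, will do.

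Let $k_0=\lfloor1/(32r^2)\rfloor$, and put $\rho_k=1-4kr^2\ge7/8$ for $0\le k\le k_0$. *Round* $k$ consists of the $q$ *clusters* $\{\rho_kv_1,\dots,\rho_kv_t\}$, where $v$ runs through $V_+$ if $k$ is even and through $V_-$ if $k$ is odd. Number the clusters round by round from $1$ to
$$J=(k_0+1)q\ge c'_d\,\varepsilon^{-(d+1)/2}.$$
Let $K_j$ be the convex hull of $B_{3/4}$ and the clusters $j+1,\dots,J$. Let $K^*=\operatorname{conv}(K_0\cup\Gamma)$. The family is
$$B_1\supseteq K^*\supseteq K_0\supseteq K_1\supseteq\dots\supseteq K_J=B_{3/4}.$$
Write $L_k=K_{kq}$ for the body at the start of round $k$, and put $L_{-1}=B_1$. Suppose that $P$ is concentrated on $B_R$ and $\varepsilon$-imitates the family. Then Theorem 4 applies to every member.

*Step 1: $a(L_0)\ge t^2a(L_{-1})$.* Put $\Delta=a(K^*)-a(B_1)$. We bound $\Delta$ from below and from above.

Let $u$ be a unit vector with $u\cdot e\le0$. Every point of a cluster or of $\Gamma$ has scalar product at most $1/2+1/50$ with $u$, so $h_{K^*}(u)=3/4$. Apply Part 3 of Theorem 4 to $K^*$ and Part 1 to $B_1$. This shows that the slab
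$$S_u=\{x\mid 3/4+\delta\le x\cdot u<1-\varepsilon\}$$
has mass at most $\Delta$.

Fix a $1/(16R)$-dense subset $W$ of the hemisphere $\{u\cdot e\le0\}$, of size $\omega=\omega(d,R)$. Let $x\in B_R\cap H(-e,1-\varepsilon)$. On the hemisphere, $x\cdot u$ is at least $1-\varepsilon$ at $u=-e$ and is non-positive at one of $\pm e'$. So it takes the value $7/8$ somewhere. Hence $x\cdot u\in[13/16,15/16]$ for some $u\in W$, and $x\in S_u$. It follows that
$$a(B_1)\le P(H(-e,1-\varepsilon))\le\omega\Delta.\tag{3}$$

Next fix $\ell=4(d+1)t^2\omega$ distinct points $b_1,\dots,b_\ell\in\Gamma$, independently of $\varepsilon$. Apply Part 1 to $K^*$ and Part 3 to $B_1$. This shows that each of the thin slabs
$$\{x\mid1-\varepsilon\le x\cdot b_i<1+\delta\}$$
has mass at least $\Delta$. For small $\varepsilon$, no point of $B_R$ lies in three of them. Otherwise compactness would give a point $x$ with $x\cdot b_i=1$ for three indices, and three points of a circle would be collinear.

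Let $b'$ and $b''$ be the endpoints of $\Gamma$. Each $b_i$ is a non-negative combination of them with coefficient sum at most $1/\cos(1/100)$. So the thin slabs lie in $H(b',0.95)\cup H(b'',0.95)$. The values of $h_{K_0}$ at $b'$ and $b''$ are at most $\sqrt3/2+3/100<0.9$. By Part 2, each of these two halfspaces has mass at most $(d+1)a(K_0)$. Therefore
$$\ell\Delta\le4(d+1)\,a(K_0).\tag{4}$$
Together, (3) and (4) give $a(K_0)\ge t^2a(B_1)$.

*Step 2: if cluster $j$ belongs to round $k$ and $a(K_{j-1})\ge t^2a(L_{k-1})$, then $a(K_j)\ge2a(K_{j-1})$.* Write $\rho=\rho_k$, and let the cluster be $\{\rho v_1,\dots,\rho v_t\}$, built from $v$. Put
$$H_i=H(v_i,\rho-\varepsilon),\qquad H=H(v,\rho-3r^2).$$
Since $\rho v_i\in K_{j-1}$, Part 1 gives $P(H_i)\ge a(K_{j-1})$.

We have $h_{K_j}(v)\le\rho-4r^2$. Indeed, the points of $B_{3/4}$ and of later rounds have norm at most $\rho-4r^2$. A point $\rho v'$ of another cluster of round $k$ satisfies $|v'-v|\ge4r$, so $\rho v'\cdot v\le\rho(1-8r^2)\le\rho-4r^2$. As $r^2>\varepsilon$, Part 2 gives $P(H)\le(d+1)a(K_j)$.

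It remains to control the sets $H_i\cap H_l$ and $H_i\setminus H$. First note that
$$h_{L_{k-1}}(u)\le\rho\quad\text{for all unit vectors }u\text{ with }|u-v|\le4r.\tag{5}$$
For $k=0$ this holds because $\rho=1$. For $k\ge1$, the points of round $k-1$ have directions near the other one of $e_\pm$. Since $e_+\cdot e_-=1/2$, their scalar products with $u$ are at most $1/2+1/50+1/20<\rho$. All other points generating $L_{k-1}$ have norm at most $\rho$.

For $i\ne l$ put $y=(v_i+v_l)/2$. Then $|y|^2\le1-9\varepsilon$, so $|y|\le1-4\varepsilon$. On $H_i\cap H_l$ we therefore have
$$x\cdot y\ge\rho-\varepsilon>(\rho+\varepsilon)|y|.$$
Now put $y=2v_i-v$ instead. Then $|y|^2=1+2|v_i-v|^2$, so $|y|\le1+r^2$. Since $r^2>3\varepsilon$, on $H_i\setminus H$ we have
$$x\cdot y\ge\rho+3r^2-2\varepsilon>(\rho+\varepsilon)|y|.$$
In both cases $|y-v|\le2r$, so $u=y/|y|$ is within $4r$ of $v$. Thus each of these sets lies in a halfspace $H(u,p)$ with $p>\rho+\varepsilon$ to which (5) applies. By Part 2, each has mass at most $(d+1)a(L_{k-1})$. There are at most $t^2$ of them.

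Since $s\le1+\binom s2$ for all integers $s\ge0$, we have pointwise
$$\sum_i\mathbf 1_{H_i}\le\mathbf 1_H+\sum_i\mathbf 1_{H_i\setminus H}+\sum_{i<l}\mathbf 1_{H_i\cap H_l}.$$
Integration gives
$$t\,a(K_{j-1})\le(d+1)\big(a(K_j)+t^2a(L_{k-1})\big)\le(d+1)\big(a(K_j)+a(K_{j-1})\big).$$
As $t=3(d+1)$, this proves Step 2.

*Step 3: induction over the rounds.* For small $\varepsilon$ we have $2^q\ge t^2$. Suppose that $a(L_k)\ge t^2a(L_{k-1})$, which holds for $k=0$ by Step 1. By monotonicity of $a$, Step 2 applies to every cluster of round $k$. Hence $a(L_{k+1})\ge2^qa(L_k)\ge t^2a(L_k)$, and the induction continues. Thus Step 2 applies to all clusters, and
$$1\ge a(K_J)\ge2^Ja(B_1).$$
By Part 1, $a(B_1)>0$. For a sample of size $N$ this implies $a(B_1)\ge1/N$, so $N\ge2^J$. ∎

**Theorem 6.** *For every convex body $G\subset\mathbb R^d$, $d\ge2$, there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*
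$$c\,\varepsilon^{-(d+1)/2}\le\log N_G(\varepsilon)\le C\,\varepsilon^{-(d+1)/2}.$$

*Proof.* The upper bound follows from Theorem 3. A similarity changes $\varepsilon$ by a constant factor, so we may assume that $B_2\subseteq G\subseteq B_R$. The sum of the indicator functions of the bodies in Theorem 5 is quasiconcave on $G$ and has these bodies among its contours. This gives the lower bound. ∎

**Remark 4.** Exact imitation can fail on every convex body, even with arbitrary probability measures. Let $B_2\subseteq G\subseteq B_R$, and let $E$ have the contours $G$, $B_1$, $\operatorname{conv}(B_{3/4}\cup\Gamma)$ and $B_{3/4}$. Suppose that a probability measure $P$ on $G$ imitates $E$.

Each contour then has the form $\{T\ge\alpha\}$ or $\{T>\alpha\}$. A set of the second kind is an increasing union of depth regions, so $P$ $\varepsilon$-imitates $E$ for every $\varepsilon>0$. Let $\alpha$ be the level belonging to $B_1$. If $\alpha=0$, the centrepoint theorem shows that $P$ is concentrated on $B_1$. Every point of the unit sphere has positive depth and would be an atom, which is impossible. So $\alpha>0$, and $a(B_1)\ge\alpha$ for all $\varepsilon$.

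The proofs of (3) and (4) remain valid without clusters and for any fixed $\ell$, once $\varepsilon$ is small. They give $\alpha\le4(d+1)\omega/\ell$ for all $\ell$, a contradiction.

### 5.3. Observations far from the contours

In Theorem 5 the radius $R$ is arbitrary but fixed. We now show that the conclusion fails when $R$ may grow like a sufficiently large power of $1/\varepsilon$. We use two known facts. Here $d\theta$ denotes the uniform probability measure on the unit sphere.

- The hemispherical transform, which sends $g$ to the function $u\mapsto\int_{\theta\cdot u\ge0}g(\theta)\,d\theta$, multiplies the spherical harmonics of odd degree $k$ by a number of modulus at least $c_dk^{-d/2}$, see [8, 14]. By the Sobolev embedding, every smooth odd function $\psi$ is therefore the transform of a continuous odd $g$ with $\|g\|_\infty\le C_d\|\psi\|_{C^d}$.
- For every probability measure on $\mathbb R^d$ and $0<\tau\le1/2$, there is a sample from its support, of size at most $C_d\tau^{-2}\log(1/\tau)$, whose empirical measure differs from it by at most $\tau$ on every closed halfspace [17].

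**Theorem 7.** *For every $d\ge2$ there is $C=C(d)$ such that, for $0<\varepsilon\le1/2$, every nested family of non-empty compact convex subsets of $B_1$ is $\varepsilon$-imitated by a sample of size at most $\varepsilon^{-C}$ from the ball of radius $\varepsilon^{-C}$.*

*Proof.* Call a quantity *polynomial* if it is at most $\varepsilon^{-C}$ for some $C=C(d)$. By Theorem 3, it suffices to $\varepsilon/2$-imitate a family $C_1\supseteq\dots\supseteq C_n$ in $B_1$ with $n$ polynomial. Write $h_l=h_{C_l}$ and $\eta=\varepsilon/8$. We build a measure $\sigma$ that records the $h_l$ in finitely many directions, and a measure $\nu$ that makes the other directions irrelevant for the depth.

*Directions.* There is an $\eta$-dense set of unit vectors $u_1,\dots,u_s$, with $s\le C_d\eta^{1-d}$, such that $|u_i\pm u_j|\ge\beta:=c_d\eta^2$ for $i\ne j$. To obtain it, start from an $\eta/2$-dense set and move its points one at a time by at most $\eta/2$. For small $c_d$, the at most $2s$ forbidden caps of radius $\beta$ have less total area than a cap of radius $\eta/2$.

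For $i\ne j$, the projection of $u_i$ onto $u_j^\perp$ has length at least $\beta/2$. A random choice and a union bound therefore give unit vectors $v_j\perp u_j$ with $|v_j\cdot u_i|\ge\beta':=c'_d\beta/s$ for all $i\ne j$, where $c'_d\le1$. Put
$$R=10/\beta',\qquad\zeta=\eta/(R+3),\qquad O_i=\{u\mid|u|=1,\ |u-u_i|\le\zeta\}.$$
Then $\zeta\le\beta'/10$, and the $2s$ caps $\pm O_i$ are pairwise disjoint.

*The measure $\sigma$.* Let $\sigma$ put unit mass at each of the points
$$y_{j,l}^\pm=(h_l(u_j)+\eta)\,u_j\pm Rv_j,\qquad1\le j\le s,\quad1\le l\le n,$$
counted with multiplicity. Let $u\in O_i$ and $|p|\le2$. For $j\ne i$ we have $R|v_j\cdot u|\ge5$, so $H(u,p)$ contains exactly one of $y_{j,l}^+$ and $y_{j,l}^-$. Hence
$$\sigma(H(u,p))=(s-1)n+\#\{(l,\pm)\mid y_{i,l}^\pm\in H(u,p)\}.\tag{6}$$

*The measure $\nu$.* By adding rescaled bump functions we obtain a smooth odd function $\psi\le1$ on the sphere, with polynomial $C^d$ norm, such that $\psi(u_i)=1$ for all $i$ and $\psi\le0$ outside $\bigcup_iO_i$. Put $\Lambda=(s+1)n$. Let $g$ have hemispherical transform $-\Lambda\psi$ and polynomial supremum norm, and put $A=\|g\|_\infty/2$.

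Let $\nu$ be the image of the non-negative measure $(\|g\|_\infty+g)\,d\theta$ under $\theta\mapsto R'\theta$. Then $\nu(H(u,0))=A-\Lambda\psi(u)$. Every slab $\{|x\cdot u|\le2\}$ has $\nu$-mass at most $C_d\|g\|_\infty/R'$. So for a suitable polynomial $R'$,
$$|\nu(H(u,p))-A+\Lambda\psi(u)|\le\tfrac14\qquad(|u|=1,\ |p|\le2).\tag{7}$$

*The depth of $\mu=\sigma+\nu$.* Put
$$\alpha_l=A-2n+2l-1,\qquad Q_l=\{x\mid x\cdot u_i\le h_l(u_i)+\eta\text{ for all }i\}.$$
Let $x\in C_l$ and $H=H(u,x\cdot u)$. If $u\in O_i$ and $l'\le l$, then
$$y_{i,l'}^\pm\cdot u\ge h_l(u_i)+\eta-(R+2)\zeta=h_l(u_i)+\zeta\ge x\cdot u .$$
So (6) and (7) give $\mu(H)\ge\alpha_l+\frac34$. If $u$ lies in no $O_i$, then (7) gives $\mu(H)\ge A-\frac14\ge\alpha_l+\frac34$. Thus $T(\cdot\,;\mu)\ge\alpha_l+\frac34$ on $C_l$.

Now let $x\notin Q_l$. Then $x\in H(u_i,p)$ for some $i$ and some $p$ with $h_l(u_i)+\eta<p\le2$. This halfspace contains $y_{i,l'}^\pm$ only if $l'<l$. So (6) and (7) give $T(x;\mu)\le\alpha_l-\frac34$. In particular, $\alpha_l>0$.

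*The sample.* The total mass $Z$ of $\mu$ is polynomial. Apply the second fact to $\mu/Z$ with $\tau=1/(2Z)$. This gives a sample of polynomial size, in a ball of polynomial radius, whose empirical measure $P$ satisfies
$$C_l\subseteq D_{\alpha_l/Z}(P)\subseteq Q_l\qquad(1\le l\le n).$$
Finally, for $x\in Q_l$ and every unit vector $u$, density of the $u_i$ gives $x\cdot u\le h_l(u)+2\eta+\eta|x|$. Taking $u$ parallel to $x$ shows that $|x|\le2$. Hence $Q_l\subseteq C_l+B_{4\eta}$, and $4\eta=\varepsilon/2$. ∎

## 6. Conclusions

We have determined the cost of weak freeness for the Tukey depth in two settings. On $n$ objects, the bound $2^n-1$ from [2] can be lowered to order $3^{n/3}$ and no further, even in the plane. On a convex body of dimension $d\ge2$, the property survives only approximately, at a worst-case cost of $\exp(\Theta(\varepsilon^{-(d+1)/2}))$ observations. Several questions remain open.

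**Dependence on the support:** For contours in the unit ball, the cost is exponential when the observations lie in a fixed ball, and polynomial when they may lie in a ball of radius $\varepsilon^{-C(d)}$. We do not know at which radius the transition occurs. We have also not optimised the exponent in Theorem 7.

**Specific scaling methods:** Theorem 1 concerns the worst context. The cost for a given scaling method, such as the one for partial orders in [2, Example 2], is a separate question.

**Other depth functions:** Remark 3 gives a depth function that imitates with quadratically many observations on finite contexts, but it relies on the masses of single objects. It would be interesting to know which robustness requirements force an exponential cost.
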